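# Competitive Equilibrium in Thick Supply Chains: Tight Bounds Independent of Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Walsh and Wellman showed that a task dependency network has a competitive equilibrium if it is a polytree or has no input complementarities. We determine how far competition among producers can replace these conditions. Suppose that costs and values lie in $[0,1]$, and that the costs of the producers of each technology cover this interval with density at least of order $r$. We ask how much regret some agent must bear, in the worst case, when prices are anonymous and linear, markets clear exactly, and nobody loses money. The answer is $\Theta(r^{-1/2})$, with no dependence on the size or depth of the network. If no bill of materials uses a technology more than $\mu\le\sqrt r$ times, it is $\Theta(\mu^{1/3}r^{-2/3})$. If the cost density is also at most of order $r$, it is $\Theta(\mu^{1/2}r^{-3/4})$. Up to a factor $r^{o(1)}$, the lower bounds hold with at most two inputs per producer. On those networks, the SAMP-SB protocol must leave dead ends whenever its bid increments are sufficiently far below the bound.

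## 1. Introduction

Electronic sourcing lets a firm solicit offers from many suppliers for each task it delegates. One hopes that, with enough suppliers at every level, prices alone can coordinate a supply chain. The obstacle is that a producer needs all of its inputs together, in whole units. Prices that satisfy every participant then need not exist.

Walsh and Wellman (2003), henceforth WW, study this problem in task dependency networks. They prove that competitive equilibria exist when every producer has at most one input, and when the network is a polytree. They also define an approximate equilibrium, in which markets clear and nobody loses money, but agents may fall slightly short of their best surplus. We call this shortfall ***regret***. Their results do not say how small regret can be made outside the two classes.

We answer this question for networks in which each technology is operated by many competing producers. Classical large-market arguments fix the goods and let the population grow. In a supply chain, however, the goods may far outnumber the suppliers of any one of them, and a single order may reach very many markets. We therefore seek bounds that hold for all networks at once.

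Such bounds exist, provided that each technology's costs span the range of consumer values. They depend on the density $r$ of those costs and on the ***multiplicity*** $\mu$, the most times that one technology appears in a bill of materials. Both classes treated by WW have multiplicity one.

| Cost density | $\mu=1$ | $1\le\mu\le\sqrt r$ | $\mu$ unrestricted |
|---|---|---|---|
| At least of order $r$ | $r^{-2/3}$ | $\mu^{1/3}r^{-2/3}$ | $r^{-1/2}$ |
| Of order $r$ | $r^{-3/4}$ | $\mu^{1/2}r^{-3/4}$ | $r^{-1/2}$ |

Table 1: Worst-case regret for large $r$, up to absolute constant factors.

Section 2 specifies the problem. Section 3 gives the upper bounds, and Section 4 constructs networks that match them. We review related work in Section 5 and open questions in Section 6. Appendix A contains the proofs.

## 2. The Thick Supply Chain Problem

### 2.1 Example: A Bulk Order

A customer values a machine at 1, and building it takes $K=\lfloor\sqrt r\rfloor+1$ castings. There are $r$ foundries, each able to make one casting, at costs $1/r,2/r,\dots,1$. There are also $r$ builders with the same costs.

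To attract $K$ foundries, the price of a casting must be at least $K/r$. The castings would then cost $K^2/r>1$, so nothing is traded unless somebody loses money.

Suppose no idle agent could gain more than $\varepsilon$ at the posted prices. A casting is then priced at most $1/r+\varepsilon$, and a machine at most $(K+1)(1/r+\varepsilon)$. The customer is idle too, so the machine's price is at least $1-\varepsilon$. Hence $\varepsilon\ge(1-o(1))/\sqrt r$, although neighboring costs differ by only $1/r$.

### 2.2 Problem Specification

A ***task dependency network*** is a finite acyclic network of goods, producers, and consumers. Producer $\pi$ can make one unit of one good, at cost $\kappa_\pi$, from a fixed multiset of inputs, possibly empty. Consumer $c$ wants one unit of one good from a given set, and has value $v_c(g)$ for good $g$. We assume throughout that all costs and values lie in $[0,1]$.

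A producer is ***active*** if it provides its output. An allocation is ***feasible*** if active producers acquire all their inputs and, for every good, the units provided equal the units acquired. An inactive producer that acquires an input is a ***dead end***. Each good has one price $p(g)\ge0$. An agent's ***surplus*** is its value plus receipts, less its cost and payments.

**Definition 1 (regret)** *An* outcome *is a feasible allocation together with prices at which every surplus is nonnegative. An agent's* regret *is the best surplus it could obtain at those prices, less its actual surplus. For a network $\mathcal N$, let $\varepsilon(\mathcal N)$ be the minimum, over outcomes, of the largest regret.*

The $\lambda$-$\delta$-***competitive equilibrium*** of WW is an outcome in which each consumer has regret at most $\delta_b$, and each producer $\pi$ has regret at most $\delta_s+\sum\lambda_\pi^g$. The sum runs over its input units. An exact equilibrium has zero regret.

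**Observation 1** *Dead ends can be removed from an outcome without changing any price or surplus.*

Indeed, an input held by an inactive producer has price zero. Any active supplier of that good must then have zero cost and inputs of price zero. We cancel one unit of this trade and repeat.

A ***technology*** $t$ consists of an output good and a multiset of inputs, and we consider only technologies that some producer operates. Its ***margin*** $m_t$ is the price of its output less the total price of its inputs.

**Definition 2 (bill of materials)** *A* bill *for good $g$ consists of a technology with output $g$, together with a bill for each of its input units. We write $a_t$ for the number of times that $t$ occurs in bill $a$. The* multiplicity *of a network is the largest $a_t$ in any bill.*

Intermediate prices cancel, so every bill $a$ for $g$ satisfies

$$p(g)=\sum_t a_tm_t. \tag{1}$$

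**Definition 3 (thick, even)** *Let $r$ be a positive integer and $\theta=r^{-4/5}$. A network is $r$-*thick *if, for each technology, every interval in $[0,1]$ of length $\ell\ge\theta$ contains the costs of at least $r\ell/2$ of its producers. It is $r$-*even *if every such interval also contains at most $2r\ell$ of them.*

For $r\ge32$, the costs $1/r,\dots,1$ are $r$-even. The cutoff $\theta$ lies below every rate in Table 1 and serves to admit random costs. We assume nothing about competition among consumers.

## 3. Price Systems with Small Regret

### 3.1 Existence of Approximate Equilibrium

**Theorem 2** *There is an absolute constant $C$ with the following property. Let a network have multiplicity at most $\mu$, and put $\bar\mu=\min\{\mu,\sqrt r\}$. If it is $r$-thick, it has a $\lambda$-$\delta$-competitive equilibrium with $\lambda=\delta_b=0$ and*

$$\delta_s\le C\bar\mu^{1/3}r^{-2/3}.$$

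*If it is $r$-even, it has one with $\lambda=\delta_b=0$ and*

$$\delta_s\le C\bar\mu^{1/2}r^{-3/4}.$$

*In both cases, only inactive producers have positive regret.*

To find the prices, we add a fictitious fee $\tau$ to every cost and allow fractional trade. By (1), no affordable bill then involves more than $1/\tau$ producers, however large the network is. The fee also leaves about $r\tau$ idle producers in each technology used who would gladly work at these prices.

We then round the fractional solution by assigning whole bills to consumers, which keeps every market balanced. The idle producers absorb the rounding error. Bills have Euclidean length at most $\sqrt{\mu/\tau}$, and equating this with $r\tau$ gives the first rate. The second uses the further fact that, with even costs, a heavily used technology is expensive.

The value of a feasible allocation is the sum of the surpluses. The equilibrium therefore loses at most $\delta_s$ for each producer active in an efficient allocation.

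### 3.2 Role of the Assumptions

Many producers are not enough if their costs do not span the range of values. Take $r$ odd, with $r$ foundries, $r$ builders needing two castings each, and $r$ consumers of value 1. Let all costs be at most $0.1$. After dead ends are removed, a foundry, a builder, and a consumer are idle. Thus $1-\varepsilon\le3(0.1+\varepsilon)$, and regret exceeds $1/6$.

The theorem also depends on each producer making a single unit. Suppose instead that $r$ producers with costs $1/r,\dots,1$ each make an indivisible batch of two units, for $r$ consumers of value 1. If $r$ is odd, a consumer and a producer are idle. Then $2(1-\varepsilon)-1\le\varepsilon$, and regret is at least $1/3$.

## 4. Limits of Price Systems

### 4.1 Network TIERS

The example of Section 2.1 relies on one large order for one good. For small multiplicity we need many overlapping orders, arranged so that every choice of which to fill displaces the raw markets substantially.

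Fix positive integers $b,k,\mu$, and put $M=64b$ and $n=b^k$. Let $B$ be a zero-one matrix with $2M$ rows and $b$ columns, having $M$ ones in each column, such that

$$\|Bz\|_1\ge\tfrac M4\|z\|_2\quad\text{for all }z\in\mathbb R^b. \tag{2}$$

Lemma 10 shows that such a matrix exists.

Network TIERS has tiers $0,\dots,k$. The goods in tier $j$ are indexed by $[2M]^j\times[b]^{k-j}$, and each has one technology.

1. For $j<k$, consider a tier-$j$ good whose $(j+1)$st coordinate is $i$. Its inputs are the $M$ goods obtained by replacing $i$ with a row index $g$ such that $B_{gi}=1$. It needs one unit of each if $j<k-1$, and $\mu$ units of each if $j=k-1$.
2. Tier-$k$ goods are ***raw***, and need no inputs.
3. Each of the $n$ goods in tier 0 has one consumer, who wants only that good.

Each consumer $c$ has a unique bill $a^c$. We discard technologies that occur in none of these bills. A path between two goods is determined by its endpoints, so the multiplicity is $\mu$.

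In the ***two-input version***, each technology with $d\ge2$ input units becomes a chain of $d-1$ two-input technologies, joined by new goods used nowhere else. The multiplicity is unchanged. In either version,

$$\sum_t a^c_t\le S:=2\mu\,64^kn. \tag{3}$$

We choose values so that, if trade were divisible, serving half of each consumer would be an equilibrium. Serving whole consumers moves raw quantities away from that point. Prices must follow, and on balance they move against the decisions the consumers have made.

### 4.2 Lower Bounds

**Theorem 3** *There is a constant $c>0$ such that, for all sufficiently large $r$ and all integers $1\le\mu\le\sqrt r$:*

*(a) Some $r$-thick network of multiplicity at most $\mu$ has $\varepsilon(\mathcal N)\ge c\,\mu^{1/3}r^{-2/3}$.*

*(b) There is a set of technologies of multiplicity at most $\mu$ such that, for every $r$-even choice of producers, some choice of consumers gives $\varepsilon(\mathcal N)\ge c\,\mu^{1/2}r^{-3/4}$.*

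*Both constructions have at most $r^2$ technologies, in two tiers.*

Theorems 2 and 3 establish Table 1. The producers in Theorem 3 have many inputs, and a $\lambda$-$\delta$-competitive equilibrium allows a separate tolerance for each. The next theorem shows that the exponents survive this allowance.

**Theorem 4** *Both parts of Theorem 3 hold with at most two input units per producer, if the number of tiers is unrestricted and $c$ is replaced by*

$$\exp\Big(-C\sqrt{\log(2r/\mu^2)}\Big)$$

*for an absolute constant $C$.*

This factor is always $r^{-o(1)}$, and is constant when $\mu$ is of order $\sqrt r$.

### 4.3 Random Costs and SAMP-SB

The experiments of WW draw costs uniformly from $[0,1]$. Our bounds apply to this distribution when values are also at most 1.

**Corollary 5** *Give each of at most $\exp(r^{1/6})$ technologies $r$ producers with independent uniform costs. With probability tending to one as $r\to\infty$, the second bound of Theorem 2 holds for every choice of consumers. For the technologies of Theorem 3(b), with probability tending to one, some choice of consumers (depending on the costs) attains this bound up to a constant factor.*

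The SAMP-SB protocol of WW runs an ascending auction for each good, with increments $\delta_b$ for buy offers and $\delta_s$ for sell offers. Smaller increments improve its efficiency guarantee, but that guarantee applies only to runs without costly dead ends.

**Corollary 6** *On a network from Theorem 4, suppose that $2\delta_b+\delta_s$ is less than the stated lower bound. Then every run of SAMP-SB ends with an inactive producer buying an input at a positive price.*

## 5. Related Literature

### 5.1 Equilibrium with Indivisible Goods

Baldwin and Klemperer (2019) and Jagadeesan and Teytelboym (2024) give essentially necessary and sufficient conditions on classes of preferences for exact equilibrium to be guaranteed. We consider networks in which exact equilibrium can fail.

Starr (1969) obtains approximate equilibria with an error that depends on the number of goods. Azevedo, Weyl, and White (2013) obtain exact equilibria with finitely many goods and a continuum of agents. Nguyen, Peivandi, and Vohra (2016) and Nguyen and Vohra (2024) avoid dependence on market size by allowing excess demand, bounded in terms of bundle size or complementarity. We require exact clearing, and a consumer may indirectly demand an arbitrarily large bundle.

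The closest precedent for our fee is the markup mechanism of Milgrom and Watt (2022). They round a convexified market and finance the adjustment by a wedge between buyers' and sellers' prices. Our fee is never collected, and each good keeps one price. We know of no earlier determination of the rates in Table 1.

### 5.2 Discrepancy and Rounding

Rounding with an error independent of dimension goes back to Beck and Fiala (1981). For small multiplicity we need the Euclidean bound conjectured by Komlós. Lemma 7 comes from the proof of that conjecture by Guo, Fang, and Lu (2026), as simplified by Karingula and Lovett (2026). We cite these two preprints from memory and reproduce the argument in full.

Lemma 8 applies their method to a different density, so that rows of small norm are discounted. This refinement yields the exponent $3/4$. Rounding one binary digit at a time follows Lovász, Spencer, and Vesztergombi (1986).

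Random matrices with property (2) are standard in the study of Euclidean subspaces of $\ell_1$. The use of their tensor powers follows Indyk and Szarek (2010). The tiers of our network evaluate such a power one coordinate at a time, as in Yates's algorithm.

## 6. Extensions and Future Work

Theorem 2 is an existence result. We do not claim that SAMP-SB, or any other decentralized protocol, finds these equilibria. Charging a fee is a local operation, but our rounding coordinates all consumers. It would be useful to know which rates a protocol can attain with local communication.

For two-input producers and small multiplicity, a subpolynomial gap remains between Theorems 2 and 4. Joint production is also open. Section 3.2 shows that it needs some further assumption, perhaps competition among consumers as well.

## Appendix A. Proofs

### A.1 Proof of Theorem 2

**Lemma 7 (Guo, Fang, and Lu; Karingula and Lovett)** *Let $f$ be a probability density on $\mathbb R^N$ with mean zero, such that $\|f(\cdot+6e_i)-f\|_1\le2/3$ for every $i$. Then the convex hull of $\{f>0\}$ meets $\{-1,1\}^N$.*

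*Proof.* We prove a stronger statement by induction on $j$. Let $F$ be a density on $\mathbb R^N\times\{0,1\}^l$, for any $l$, with mean $\bar z$, that satisfies the shift bound for $i\le j$. Then $\bar z+\sum_{i\le j}\chi_ie_i\in\operatorname{conv}\{F>0\}$ for some signs $\chi_i$.

The case $j=0$ holds because a random vector in a finite-dimensional convex set has its mean in that set. For $j\ge1$, put $F_\pm(z)=F(z\pm3e_j)$ and define

$$G(z,0)=\tfrac12\max\{F_+(z),F_-(z)\},\qquad G(z,1)=\tfrac12\min\{F_+(z),F_-(z)\}.$$

This is a density with mean $(\bar z,\beta)$, where $\beta=\frac12-\frac14\|F_+-F_-\|_1\ge\frac13$. Sorting two pairs of numbers does not increase their $\ell_1$ distance, so $G$ satisfies the shift bound for $i<j$.

By induction, $(\bar z+\sum_{i<j}\chi_ie_i,\beta)$ is a convex combination of points where $G>0$. The points $(z,1)$ have total weight $\beta$. For each of them, $z+se_j\in\operatorname{conv}\{F>0\}$ whenever $|s|\le3$. For each point $(z,0)$, $F$ is positive at one of $z\pm3e_j$.

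Moving the latter points accordingly shifts the combination by $\alpha e_j$, where $|\alpha|\le3(1-\beta)\le2$. Moving the former points then achieves any total shift in $[\alpha-1,\alpha+1]$. This interval contains $1$ or $-1$. □

**Lemma 8** *Let a matrix have rows $d_t\in\mathbb R^N$, and let $D>0$ satisfy*

$$\sum_t d_{ti}^2\min\{D^2,\|d_t\|_2^2\}\le D^4\quad\text{for every column }i.$$

*Then some $\chi\in\{-1,1\}^N$ has $|\langle d_t,\chi\rangle|\le112D$ for all $t$.*

*Proof.* Discard zero rows. Put $u_t=\langle d_t,y\rangle/(112D)$ and $\varphi(u)=\max\{0,1-u^4\}^2$. Consider the density

$$f(y)\propto e^{-\|y\|_2^2/324}\prod_t\varphi(u_t).$$

It is even, and is positive exactly on the convex set where all $|u_t|<1$. It suffices to verify the shift bound of Lemma 7. Expectations below are under $f$.

On $(-1,1)$, the function $\psi=-\log\varphi$ satisfies

$$0\le\psi''(u)\varphi(u)=24u^2+8u^6\le32u^2.$$

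In particular, $\varphi$ is log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973). Thus $u_t$ has density $\varphi g$, where $g$ is even and log-concave, hence nonincreasing on $[0,1]$.

Both $\varphi$ and $g$ are nonincreasing there, so Chebyshev's integral inequality for the measure $3u^2\,du$ gives

$$\int_0^1u^2\varphi g\ \ge\ \int_0^13u^2\varphi\cdot\int_0^1u^2g\ =\ \frac{32}{77}\int_0^1u^2g.$$

It follows that $\mathbb E\psi''(u_t)\le77\,\mathbb Eu_t^2$.

Multiplying a Gaussian density by a log-concave function and normalizing does not increase the variance of any linear function (Brascamp & Lieb, 1976). Hence

$$\mathbb Eu_t^2\le\min\Big\{1,\frac{162\|d_t\|_2^2}{(112D)^2}\Big\}\le\frac{\min\{D^2,\|d_t\|_2^2\}}{D^2}.$$

Write $f=e^{-V}$ where $f>0$. Since $\varphi'$ is Lipschitz and $f$ has a Gaussian factor, $\int\partial_i^2f=0$. Therefore

$$\mathbb E(\partial_iV)^2=\mathbb E\,\partial_i^2V=\frac1{162}+\sum_t\frac{d_{ti}^2\,\mathbb E\psi''(u_t)}{(112D)^2}\le\frac1{162}+\frac{77}{112^2}\le\frac1{81}.$$

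Finally, $\|f(\cdot+6e_i)-f\|_1\le6\,\mathbb E|\partial_iV|\le2/3$. □

**Lemma 9** *Give each consumer a probability distribution on finitely many options, each a vector with entries in $[0,\mu]$. Let $L$ be the sum of the means. For $h>0$, put*

$$D_1=\max_a\|a\|_2,\qquad D_2=\Big(\mu^2\max_a\sum_ta_t(L_t+h)\Big)^{1/4},$$

*where $a$ ranges over all options. If $h\ge448\min\{D_1,D_2\}$, we can select one option per consumer so that their sum is within $h$ of $L$ in every coordinate.*

*Proof.* We may assume that some option is nonzero. Approximate the distributions by ones whose probabilities are multiples of $2^{-J}$. For large $J$, this moves each coordinate of the total mean by at most $h/2$.

Now take $j=J,\dots,1$ in turn. Each consumer has an even number of options whose probability is an odd multiple of $2^{-j}$. Pair them, and form a matrix with a column $a-a'$ for each pair. Given a sign for each column, transfer probability $2^{-j}$ within the pair in the indicated direction. All probabilities become nonnegative multiples of $2^{1-j}$.

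If $D_1\le D_2$, apply Lemma 8 with $D=\sqrt2D_1$, which bounds every column norm. Over all steps, the mean moves by at most $112\sqrt2D_1\le h/2$ in each coordinate.

Otherwise, assume inductively that the mean is within $h$ of $L$. Every paired option has probability at least $2^{-j}$, so row $t$ has squared norm at most $\mu2^j(L_t+h)$. Also $(a_t-a'_t)^2\le\mu(a_t+a'_t)$. Thus Lemma 8 applies with $D=2^{(j+1)/4}D_2$. The accumulated movement is at most

$$112D_2\sum_{j\ge1}2^{-j}2^{(j+1)/4}\le224D_2\le h/2,$$

which maintains the inductive assumption. In either case, all probabilities end at zero or one. □

**Theorem 2 (restated)** *There is an outcome in which only inactive producers have regret. That regret is $O(\bar\mu^{1/3}r^{-2/3})$ in an $r$-thick network and $O(\bar\mu^{1/2}r^{-3/4})$ in an $r$-even network.*

*Proof.* Fix $\tau\ge\theta$, to be chosen below, and put $h=r\tau/2$.

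*Prices.* Consider the linear program that maximizes

$$\sum_{c,g}v_c(g)y_{cg}-\sum_\pi(\kappa_\pi+\tau)x_\pi$$

over $0\le x_\pi\le1$, $y_{cg}\ge0$, and $\sum_gy_{cg}\le1$, subject to the supply of each good being at least its use. Take an optimum and optimal dual prices $p\ge0$. Supply equals use, since otherwise reducing some $x_\pi$ would improve the objective.

By complementary slackness, each consumer puts weight only on choices that are optimal at $p$, including possibly the choice of nothing. For a producer of technology $t$,

$$x_\pi>0\Rightarrow\kappa_\pi\le m_t-\tau,\qquad x_\pi<1\Rightarrow\kappa_\pi\ge m_t-\tau. \tag{4}$$

Let $L_t$ be the sum of $x_\pi$ over these producers, and call $t$ *used* if $L_t>0$.

*Bills.* Let consumer $c$ choose good $g$ with probability $y_{cg}$, and otherwise choose the zero vector. Expand each required unit recursively, selecting among the technologies for that good with probability proportional to $L_t$. Since supply equals use, induction from the consumers upstream shows that $t$ occurs $L_t$ times in expectation.

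Each resulting bill contains only used technologies, which have $m_t\ge\tau$. Its good has price at most 1. By (1),

$$\sum_ta_tm_t\le1,\qquad\sum_ta_t\le1/\tau. \tag{5}$$

In particular, $\tau\le m_t\le1$ for every used $t$.

Let $N_t(\kappa)$ count the producers of $t$ with cost at most $\kappa$. For used $t$, (4) and thickness give

$$L_t+h\le N_t(m_t-\tau)+h\le N_t(m_t). \tag{6}$$

*Rounding.* By (5), $D_1\le\min\{\sqrt{\mu/\tau},1/\tau\}$. In an even network, $N_t(m_t)\le2rm_t$, so (5) and (6) also give $D_2\le(2\mu^2r)^{1/4}$. Thus Lemma 9 applies with any of

$$\tau=30r^{-1/2},\qquad\tau=93\mu^{1/3}r^{-2/3},\qquad\tau=1100\mu^{1/2}r^{-3/4},$$

where the last choice requires evenness. All three exceed $\theta$.

Let $n_t$ count the occurrences of $t$ in the selected bills, so that $|n_t-L_t|\le h$. Activate the $n_t$ cheapest producers of $t$, and give the others nothing. By (6) there are enough producers, and each active one has cost at most $m_t$. The allocation is feasible because it is a sum of whole bills. Consumers and active producers have nonnegative surplus and zero regret.

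*Inactive producers.* If $t$ is unused, (4) bounds their regret by $\tau$. If $m_t\le2\tau$, their regret is at most $2\tau$. Otherwise, the interval $(m_t-2\tau,m_t-\tau)$ contains at least $h$ costs. Then (4) gives $n_t\ge L_t-h\ge N_t(m_t-2\tau)$, and regret is again at most $2\tau$.

We take $\delta_s=2\tau$, using the first choice of $\tau$ when $\mu\ge\sqrt r$ and the appropriate other choice otherwise. □

### A.2 Proofs of Theorems 3 and 4

**Lemma 10** *A matrix $B$ as in Section 4.1 exists. It satisfies*

$$\|Bz\|_1\ge16\sqrt b\,\|z\|_1\qquad\text{and}\qquad\|B^{\otimes k}z\|_1\ge(M/4)^k\|z\|_2$$

*for all vectors of the appropriate dimension.*

*Proof.* Draw $s,s_1,\dots,s_M$ independently and uniformly from $\{-1,1\}^b$. For a unit vector $z$, the variable $\langle s,z\rangle$ has second moment 1 and fourth moment at most 3. Hölder's inequality gives $\mathbb E|\langle s,z\rangle|\ge1/\sqrt3>1/2$.

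The symmetrization and contraction inequalities (Ledoux & Talagrand, 1991) give

$$\mathbb E\sup_{\|z\|_2=1}\Big(\mathbb E|\langle s,z\rangle|-\frac1M\sum_i|\langle s_i,z\rangle|\Big)\le\frac2M\,\mathbb E\Big\|\sum_is_i\Big\|_2\le2\sqrt{\frac bM}=\frac14.$$

So some draw has $\sum_i|\langle s_i,z\rangle|\ge\frac M4\|z\|_2$ for all $z$. Give $B$ the rows $(\mathbf 1+s_i)/2$ and $(\mathbf 1-s_i)/2$. Each column has $M$ ones, and (2) follows from the triangle inequality. The first claimed bound follows from $\|z\|_2\ge\|z\|_1/\sqrt b$.

For the second, suppose that $\|Pz\|_1\ge\alpha\|z\|_2$ for all $z$, and let $Z$ be a matrix with $b$ columns. Apply (2) to the rows of $PZ$, and then Minkowski's inequality. With entrywise norms,

$$\|PZB^{\mathsf T}\|_1\ge\frac M4\sum_g\|(PZ)_{g\cdot}\|_2\ge\frac M4\Big(\sum_i\|(PZ)_{\cdot i}\|_1^2\Big)^{1/2}\ge\frac{\alpha M}4\|Z\|_2.$$

Induction on $k$ completes the proof. □

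In Network TIERS, define

$$x_t^*=\tfrac12\sum_ca_t^c,\qquad j_t=\lceil x_t^*\rceil,\qquad W=\frac{\mu\sqrt n}{2\cdot8^k}.$$

Thus $1\le j_t\le\mu n$. Let $\kappa_t(j)$ denote the $j$th smallest cost in technology $t$.

**Lemma 11** *Suppose each technology $t$ has at least $j_t$ producers, and that for every rank $j$,*

$$|\kappa_t(j)-\kappa_t(j_t)|\ge\frac{\min\{|j-j_t|,W\}}{2r}-\theta. \tag{7}$$

*Give consumer $c$ the value $v_c=\sum_ta_t^c\kappa_t(j_t)$. Then $\varepsilon(\mathcal N)+2\theta\ge W/(4r)$. In the two-input version, $\varepsilon(\mathcal N)+2\theta\ge W/(16r\sqrt b)$.*

*Proof.* Take an outcome with largest regret $\varepsilon$. By Observation 1, assume it has no dead ends. Let $y_c\in\{0,1\}$ indicate whether $c$ is served. Technology $t$ then has $x_t=\sum_cy_ca_t^c$ active producers. Put $w_t=x_t-x_t^*$ and $\varepsilon'=\varepsilon+2\theta$.

*Producers.* If $w_t>0$, then $x_t\ge j_t$, and nonnegative surplus gives $m_t\ge\kappa_t(x_t)$. If $w_t<0$, then $x_t+1\le j_t$. One of the $x_t+1$ cheapest producers is inactive, so $m_t\le\kappa_t(x_t+1)+\varepsilon$.

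In each case the rank in question is at distance at least $|w_t|-1$ from $j_t$. By (7),

$$w_t\big(m_t-\kappa_t(j_t)\big)\ge\frac{|w_t|\min\{|w_t|,W\}}{2r}-\varepsilon'|w_t|. \tag{8}$$

*Consumers.* Let $p_c$ be the price of the good that $c$ wants. A served consumer has $p_c\le v_c$, and an unserved one has $v_c-p_c\le\varepsilon$. By (1),

$$\sum_tw_t\big(m_t-\kappa_t(j_t)\big)=\sum_c\big(y_c-\tfrac12\big)(p_c-v_c)\le\frac{\varepsilon n}2. \tag{9}$$

*Raw goods.* Let $w^{(j)}$ list the deviations for the technologies that output tier-$j$ goods, with zeros for discarded goods. Then $w^{(0)}=y-\frac12\mathbf 1$ and $w^{(k)}=\mu B^{\otimes k}w^{(0)}$. Since $\|w^{(0)}\|_2=\sqrt n/2$, Lemma 10 gives

$$X:=\|w^{(k)}\|_1\ge(2M)^kW.$$

For $u\ge0$ we have $u\min\{u,W\}\ge Wu-W^2/4$. The sum of $|w_t|\min\{|w_t|,W\}$ over raw technologies is therefore at least $3WX/4$. Summing (8) over all technologies and applying (9),

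$$\frac{3WX}{8r}\le\varepsilon'\Big(\sum_t|w_t|+\frac n2\Big). \tag{10}$$

*Other tiers.* Each $w^{(j+1)}$ arises from $w^{(j)}$ by applying $B$ along one coordinate, with an extra factor $\mu$ at the last step. By Lemma 10,

$$Y:=\sum_{j<k}\|w^{(j)}\|_1\le\frac X\mu\sum_{i\ge1}(16\sqrt b)^{-i}\le\frac X{15\mu\sqrt b}.$$

Also $n/2=\|w^{(0)}\|_1\le Y$. The parenthesis in (10) is thus at most $X+2Y\le3X/2$.

In the two-input version, each chain has at most $\mu M-1$ technologies, all with the same deviation. The parenthesis is then at most $X+\mu MY\le6\sqrt b\,X$. Dividing (10) by these bounds proves both claims. □

**Theorems 3 and 4 (restated)** *The rates of Theorem 2 are attained up to a constant factor with two tiers, and up to a factor $\exp(O(\sqrt{\log(2r/\mu^2)}))$ with at most two input units per producer.*

*Proof.* Put $\gamma=3/2$ for part (a) and $\gamma=2$ for part (b), and let $q=r/\mu^2$. The target rate is $(\mu/r)q^{1/(2\gamma)}$. We may assume that $q$ exceeds any fixed constant, since lowering $\mu$ to achieve this changes the rate by only a constant factor.

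Take $k=1$ for Theorem 3. For Theorem 4, take the two-input version with $k=\lceil\sqrt{\log_2q}\rceil$. Set

$$b=\Big\lfloor\big(q/(4\cdot64^k)\big)^{1/(\gamma k)}\Big\rfloor\ge1.$$

Then

$$4\cdot64^k\mu^2n^\gamma\le r,\qquad n\ge2^{-O(k)}q^{1/\gamma}. \tag{11}$$

By (3), there are at most $nS\le r^2$ technologies. We must check the hypotheses of Lemma 11, and that the values it assigns are at most 1.

*Part (a).* Give technology $t$ producers with costs $1/r,\dots,1$, and $z_t=\max\{0,j_t-\lceil W\rceil\}$ more with cost zero. The network is $r$-thick, and $\kappa_t(j)=\max\{0,j-z_t\}/r$.

Either $z_t=0$ or $j_t-z_t=\lceil W\rceil$, so (7) holds. Moreover $\kappa_t(j_t)\le\lceil W\rceil/r\le2\mu\sqrt n/r$. By (3) and (11), every value is at most 1.

*Part (b).* Take any $r$-even producers. An interval of length $\ell$ contains at most $2r(\ell+\theta)$ costs, which gives (7).

Let $\ell_0=\max\{2\mu n/r,\theta\}$. By (11), $2\mu nS/r\le1$ and $S\le8^k\sqrt r=r^{1/2+o(1)}$. Hence $S\ell_0\le1$ for large $r$. The interval $[0,\ell_0]$ contains at least $\mu n\ge j_t$ costs. So there are enough producers, $\kappa_t(j_t)\le\ell_0$, and every value is at most 1.

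In both parts, (11) gives

$$W/r\ge2^{-O(k)}(\mu/r)q^{1/(2\gamma)}.$$

For Theorem 4 we also have $b\le q^{1/k}\le2^k$. The bounds of Lemma 11 are thus at least $2^{-O(k)}$ times the target rate. They are at least $r^{-3/4-o(1)}$, uniformly in $\mu$, so the term $2\theta$ is negligible for large $r$. □

### A.3 Proofs of the Corollaries

*Proof of Corollary 5.* Divide $[0,1]$ into $\lceil8/\theta\rceil$ equal cells. For a given technology and cell, the Chernoff bound shows that the number of costs is within a factor $1\pm\frac14$ of its mean, except with probability $\exp(-\Omega(r^{1/5}))$. By a union bound, this holds for all technologies and cells with probability tending to one.

An interval of length $\ell\ge\theta$ contains cells of total length at least $3\ell/4$, and is covered by cells of total length at most $5\ell/4$. The costs are therefore $r$-even, and Theorems 2 and 3(b) apply. □

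*Proof of Corollary 6.* Every run reaches quiescence (WW, Theorem 5). If no inactive producer then buys an input at a positive price, the allocation is a $\lambda$-$\delta$-competitive equilibrium at some prices, with every $\lambda_\pi^g=\delta_b$ (WW, Theorem 11 and Lemma 32). Every regret is then at most $2\delta_b+\delta_s$, contradicting Theorem 4. □

## References

Azevedo, E. M., Weyl, E. G., & White, A. (2013). Walrasian equilibrium in large, quasilinear markets. *Theoretical Economics*, 8.

Baldwin, E., & Klemperer, P. (2019). Understanding preferences: "Demand types", and the existence of equilibrium with indivisibilities. *Econometrica*, 87.

Beck, J., & Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics*, 3.

Brascamp, H. J., & Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22.

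Guo, S., Fang, E. X., & Lu, J. (2026). Vector balancing and directional total variation. Preprint.

Indyk, P., & Szarek, S. (2010). Almost-Euclidean subspaces of $\ell_1^N$ via tensor products. In *APPROX-RANDOM*.

Jagadeesan, R., & Teytelboym, A. (2024). The economics of equilibrium with indivisible goods. arXiv:2412.07946.

Karingula, S. R., & Lovett, S. (2026). An elementary proof of the Komlós conjecture. Preprint.

Ledoux, M., & Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lovász, L., Spencer, J., & Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7.

Milgrom, P., & Watt, M. (2022). Linear pricing mechanisms for markets without convexity. In *ACM Conference on Economics and Computation*.

Nguyen, T., Peivandi, A., & Vohra, R. (2016). Assignment problems with complementarities. *Journal of Economic Theory*, 165.

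Nguyen, T., & Vohra, R. (2024). (Near-)substitute preferences and equilibria with indivisibilities. *Journal of Political Economy*, 132.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34.

Starr, R. M. (1969). Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37.

Walsh, W. E., & Wellman, M. P. (2003). Decentralized supply chain formation: A market protocol and competitive equilibrium analysis. *Journal of Artificial Intelligence Research*, 19. arXiv:1107.0021.
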